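# Worst-Case Convergence of Iterative Macro Refinement in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Macro-actions for a decomposed Markov decision process can be refined by solving the abstract MDP and using its values to seed new macros. We ask how many such rounds are needed to halve the loss at the peripheral states. Let $H$ be the effective horizon, and fix the number $p\ge2$ of peripheral states. If all macros are kept, we show that the worst case is $(\log H)^{\lfloor p/2\rfloor}$, up to powers of $\log\log H$. The lower bound holds whichever old macros are kept. When the periphery grows, it gives two-region MDPs on which the number of rounds is exponential in the number of states. The upper bound shows that the exponent is at most the number of disjoint cycles among peripheral states. Finally, keeping macros can change the worst case exponentially. For two regions, one of which has two entrances, $O(\log^2H)$ rounds suffice if macros are kept, while $\Omega(H)$ can be necessary if they are replaced.

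## 1 Introduction

A large Markov decision process (MDP) can often be divided into regions that communicate through a few states. Hauskrecht, Meuleau, Kaelbling, Dean and Boutilier [8] exploit this by planning with local policies, or *macros*, in an *abstract MDP* on these peripheral states. A macro is generated by assigning *seed* values to the exits of a region and solving the resulting local problem. Their quality guarantee requires seeds close to the unknown optimal values. To avoid trying a whole grid of seeds, they suggest taking new seeds from the solution of the abstract MDP and repeating. They leave the study of this *iterative refinement* for future work.

Refinement is related to the decomposition methods of Kushner and Chen [11] and Dean and Lin [1], and it is known to converge [1, 13]. Its speed is less well understood. The usual contraction argument shows that $O(H)$ rounds halve the loss, where $H=1/(1-\beta)$ and $\beta$ is the discount factor. The bounds for policy iteration of Ye [19], Hansen, Miltersen and Zwick [7] and Scherrer [17] are also at least linear in $H$.

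Policy iteration can take exponentially many steps [3, 9], even on deterministic MDPs [20]. However, these examples rely on the algorithm abandoning actions and later returning to them. A method that optimizes over every action it has tried needs at most one round per action. Refinement that keeps its macros is a form of Kelley's cutting-plane method [10]. That method can be exponentially slow on general convex functions [12], but the constraints arising from an MDP have much more structure.

In this paper we determine the worst-case exponent of $\log H$ for refinement that keeps its macros. After describing the model in Section 2, we construct in Section 3 a room with $d$ doors in which refinement behaves as a $d$-digit counter. No old macro is ever useful again, so the lower bound applies to every rule for keeping macros.

Section 4 proves an upper bound with the same exponent. Although an abstract MDP with $p$ states has $p$ unknown values, the exponent is only $\lfloor p/2\rfloor$. Each factor of $\log H$ can be charged to a separate cycle of the abstract MDP, and since a macro ends outside its own region, every cycle uses at least two states.

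In Section 5 we consider the simple strategy of [8], which replaces all macros in each round. It can need $\Omega(H)$ rounds on a class of decompositions for which keeping macros guarantees $O(\log^2H)$.

## 2 A Model of Macro Refinement

### 2.1 Macros and Abstract MDPs

We consider finite MDPs with state-dependent action sets, and maximize expected discounted reward. We use standard facts about Bellman equations freely [15]. Inequalities between vectors or matrices are entrywise, and $\|\cdot\|$ is the maximum norm.

Following [8], the states are partitioned into *regions*. A state is *peripheral* if it can be entered in one step from another region, and it is then an *entrance* of its own region. Let $S'$ be the set of peripheral states and $p=|S'|$. A *macro* is a deterministic stationary policy on one region, executed until that region is left. A *profile* consists of one macro for each region.

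Given a profile $\pi$ and $V\in\mathbf R^{S'}$, let $F_\pi V(s)$ be the expected discounted return from running the appropriate macro at $s\in S'$ and collecting $V$ at the exit state. As in the macro models of Precup, Sutton and Singh [14],

$$F_\pi V=R_\pi+P_\pi V,$$

where we include the discounting in $P_\pi$. This matrix is nonnegative, has zero diagonal, and has row sums at most $\beta$.

**Definition 1** *The* peripheral graph *has vertex set $S'$, with an arc from $s$ to $t$ whenever $P_\pi(s,t)>0$ for some profile $\pi$.*

Given a nonempty set of macros for each region, the value of the *abstract MDP* is the unique solution of $V=\max_\pi F_\pi V$. The maximum is taken entrywise over profiles drawn from these sets. Solving the *local MDPs* with seeds $V$ produces a profile $\pi$ such that $F_\pi V\ge F_\sigma V$ for every profile $\sigma$.

Let $V^*$ be the optimal value function of the original MDP, restricted to $S'$. Then $F_\sigma V^*\le V^*$ for all $\sigma$, with equality for an optimal profile $\pi^*$. The value of any abstract MDP is at most $V^*$.

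### 2.2 Iterative Refinement

**Definition 2** Refinement *starts from nonempty macro sets with abstract value $V_0$. In round $k=0,1,\dots$ it solves the local MDPs with seeds $V_k$, obtaining a profile $\pi_k$. It adds the macros of $\pi_k$, possibly deletes some older macros, and solves the abstract MDP to obtain $V_{k+1}$. Refinement is* cumulative *if it deletes nothing, and* replacing *if it deletes all older macros. The* loss *after $k$ rounds is $E_k=\|V^*-V_k\|$.*

Write $a_\sigma(k)=F_\sigma V_k-V_k$ for the *advantage* of $\sigma$ in round $k$, and put $r_k=a_{\pi_k}(k)$. Then $r_k\ge a_\sigma(k)$ for every $\sigma$, and in particular $r_k\ge0$. We have

$$(I-P_{\pi_k})(V_{k+1}-V_k)\ge r_k\ge(I-P_{\pi^*})(V^*-V_k),$$

and hence

$$V_{k+1}\ge V_k+r_k,\qquad E_k\le H\|r_k\|.\tag{1}$$

Thus the values increase. Also $V_{k+1}\ge F_{\pi^*}V_k$, so $E_{k+1}\le\beta E_k$ and $\lceil H\ln2\rceil$ rounds always halve the loss. Cumulative refinement has the further property that

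$$a_{\pi_j}(k)\le0\qquad\text{for all }j<k.\tag{2}$$

## 3 A Lower Bound on the Number of Rounds

One might hope that a growing set of macros soon contains enough behaviors for good performance. The following result shows that this can fail in a single room attached to a corridor.

**Theorem 1** *Let $d\ge1$ and $n\ge2$ be integers, and let $H\ge(42dn)^{2dn}$. There is an MDP with horizon $H$, two regions, $3d+2$ states, $2d$ peripheral states and at most $n+2$ actions per state, together with initial macros for which $V_0=0$, such that*

$$E_k>E_0/2\qquad\text{for all }k\le n^d/3.$$

*This holds regardless of which old macros are deleted.*

Taking $n=2$ gives a bound exponential in the number of states, with at most four actions per state.

### 3.1 The Construction

Each door stores a digit between $0$ and $n$, where the value $n$ signals a carry. A hub inside the room reacts to the most recent change, one round late. The size of its reaction tells each door whether to advance, wait or reset. Counters that postpone large gains by offering small ones go back to Friedmann [5] and Fearnley [3]. Loops that scale down advantages are used by Fearnley and Savani [4].

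Let $\Lambda=48d(n+1)^2$, and put

$$\lambda_i=\Lambda^i,\qquad\tau_i=4^{-i},\qquad\eta_{i,m}=(1+\lambda_i/\tau_i)^{-m}.$$

For $1\le i\le d$, define the signal sizes

$$c_{i,t}=\begin{cases}\tau_1/2&i=1,\ 0\le t<n,\\ 2(n+1)\lambda_{i-1}&i\ge2,\ 1\le t<n,\\ \tau_{i+1}/2&t=n,\end{cases}$$

and the functions

$$\ell_{i,b}(x)=\sum_{t\le b}c_{i,t}\left(\frac{2x}{\lambda_i}-2t+1\right),\qquad f_i(x)=\max_b\ell_{i,b}(x).$$

The sum runs over those $t$ for which $c_{i,t}$ is defined. The index $b$ ranges over $-1,\dots,n$ when $i=1$, and over $0,\dots,n$ otherwise. In both cases the lowest index gives the zero function.

Term $t$ is positive exactly when $x>(t-\frac12)\lambda_i$, and it equals $c_{i,t}$ at $x=t\lambda_i$. Since $c_{i,t}\le2(n+1)\lambda_i/\Lambda$, we have $c_{i,t}<\lambda_i/2$, and every $\ell_{i,b}$ has slope in $[0,1/(12d)]$.

The corridor consists of states $o_1,\dots,o_d$. The room contains entrances $e_1,\dots,e_d$, selectors $z_1,\dots,z_d$, a hub $u$ and a zero-reward absorbing sink. The only action at $o_i$ moves to $e_i$ with no reward.

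We specify actions in the room by their backups. An expression $r+\sum_tw_tV(t)$, with $w_t\ge0$ and $\sum_tw_t\le\beta$, denotes an action with reward $r$ that moves to $t$ with probability $w_t/\beta$ and otherwise moves to the sink. With the abbreviations $v_i=V(o_i)/\beta$ and $y=V(u)/2$, the actions are as follows.

| State | Action | Backup |
|---|---|---|
| $e_i$ | $m\in\{0,\dots,n\}$ | $(1-\eta_{i,m})v_i+\eta_{i,m}(m\lambda_i+y)$ |
| $z_i$ | $b$ | $3d\,\ell_{i,b}(v_i-y)+y$ |
| $u$ | unique | $\frac1{2d}\sum_iV(z_i)$ |

All weights are nonnegative. At $e_i$ they sum to at most $(1-\eta_{i,m}/2)/\beta$. This is at most $\beta$, because $\beta^2\ge1-2/H$ and

$$4/\eta_{i,m}\le4\bigl(1+(4\Lambda)^d\bigr)^n\le(16\Lambda)^{dn}\le(42dn)^{2dn}\le H.$$

At $z_i$ they sum to at most $1/(4\beta)+1/2\le\beta$, and at $u$ they sum to $1/2$.

The peripheral states are the $e_i$ and the $o_i$, and every abstract solution has $v_i=V(e_i)$. A macro for the room is a pair of vectors $(m,b)$. Substituting the selector backups into that of the hub gives

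$$y=\sum_i\ell_{i,b_i}(v_i-y).\tag{3}$$

If $(m,b)$ is the only macro for the room, the abstract solution is therefore

$$v_i=m_i\lambda_i+y,\qquad y=\sum_i\ell_{i,b_i}(m_i\lambda_i).\tag{4}$$

### 3.2 The Sequence of Macros

Let $\mathbf1_i$ be the $i$th unit vector.

**Definition 3** *A* configuration *$[m;i]$ is a macro $(m,\,m-\mathbf1_i)$ in which $m_l=n$ for $l<i$, $m_l<n$ for $l>i$, and $m_i\ge1$ if $i\ge2$.*

**Lemma 1** *Seed the room with the values (4) of a configuration $[m;i]$. In each of the following cases the optimal macro is unique, and is the configuration stated.*

1. *If $i=1$ and $m_1<n$, it is $[m+\mathbf1_1;1]$.*
2. *If $m_i=n$ and $i<d$, it is $[m+\mathbf1_{i+1};i+1]$.*
3. *If $i\ge2$ and $m_i<n$, it is $[(0,\dots,0,m_i,\dots,m_d);1]$.*

**Proof.** Let $y$ be as in (4), and let $y+\delta$ be half the optimal local value of the hub. The Bellman equations give

$$\delta=\sum_l\bigl(f_l(m_l\lambda_l-\delta)-\ell_{l,b_l}(m_l\lambda_l)\bigr).$$

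At $\delta=0$ the right side equals $c_{i,m_i}$, and its slopes lie in $[-1/12,0]$. Hence

$$\tfrac{12}{13}c_{i,m_i}\le\delta\le c_{i,m_i}.$$

Put $x_l=m_l\lambda_l-\delta$. The optimal action at $z_l$ maximizes $\ell_{l,b}(x_l)$ over $b$. The optimal action at $e_l$ maximizes $\eta_{l,t}(t\lambda_l-x_l)$ over $t$, and action $t$ is better than $t+1$ exactly when $x_l<t\lambda_l-\tau_l$. This gives the following unique choices.

| Signal | Action at $e_l$ | Action at $z_l$ |
|---|---|---|
| $0\le\delta<\tau_l$ | $\min(m_l+1,n)$ | $m_l$ |
| $\tau_l<\delta<\lambda_l/2$ | $m_l$ | $m_l$ |
| $\delta>(n+1)\lambda_l$ | $0$ | lowest index |

In case 1 we have $\tau_2<\delta<\tau_1$, so only digit 1 advances. In case 2 we have $\tau_{i+2}<\delta<\tau_{i+1}$. The first $i$ digits already equal $n$, so only digit $i+1$ advances. In case 3 we have $(n+1)\lambda_{i-1}<\delta<\lambda_i/2$, so the last row applies to $l<i$ and the middle row to $l\ge i$. ∎

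Start from $[0;1]$, whose value is zero. The three cases implement increment, carry and reset. The resulting sequence therefore visits all configurations $[m;1]$ with $m\in\{0,\dots,n-1\}^d$ in base-$n$ order, with $m_d$ the most significant digit.

### 3.3 The Reuse of Old Macros

We must check that the abstract MDP cannot improve on (4) by using old macros, possibly different ones at different entrances.

**Lemma 2** *Let $(m',b')$ precede $(m,b)=[m;i]$ in this sequence. At the values (4) of $(m,b)$, the macro $(m',b')$ has nonpositive advantage at every entrance.*

**Proof.** Let $y'$ solve (3) for $b'$ at these values. Then $y-y'=\Psi/(1+\alpha)$, where $\alpha\in[0,1/12]$ is the sum of the slopes of the $\ell_{l,b'_l}$ and

$$\Psi=\sum_l\Psi_l,\qquad\Psi_l=\ell_{l,b_l}(m_l\lambda_l)-\ell_{l,b'_l}(m_l\lambda_l).$$

The advantage at $e_l$ is a positive multiple of

$$(m'_l-m_l)\lambda_l-(y-y').\tag{5}$$

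If $b'_l\le b_l$, then $\Psi_l\ge\sum_{b'_l<t\le b_l}c_{l,t}\ge0$. Whatever $b'$ is, $\Psi_l\ge0$ for $l\ne i$, and $\Psi_i\ge-c_{i,m_i}>-\lambda_i/2$.

If no reset occurs between the two macros, then $m'\le m$ and $b'\le b$, so (5) is nonpositive.

Otherwise, let $j$ be the largest index for which case 3 is applied to some $[\,\cdot\,;j]$ between them. The coordinates $l\ge j$ of both vectors do not decrease during this period. At that reset, coordinate $j$ of the selector vector rises by one to a value in $\{1,\dots,n-1\}$. Thus $\Psi_j\ge2(n+1)\lambda_{j-1}$, the terms with $l>j$ are nonnegative, and those with $l<j$ sum to at least $-\lambda_{j-1}/2$. It follows that $y-y'\ge n\lambda_{j-1}$. This makes (5) nonpositive for $l<j$. For $l\ge j$ it is nonpositive because $m'_l\le m_l$. ∎

**Proof of Theorem 1.** Take $[0;1]$ as the initial macro for the room. By induction, Lemma 2 shows that (4) solves the abstract MDP whichever old macros remain, and Lemma 1 identifies the next macro.

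The macro $m=b=(n,\dots,n)$ has signal $\delta=0$ and reproduces itself, so it is optimal by (1). Since $f_l(-\lambda_l/2)=0$, its value of $y$ is

$$y^*=\sum_lf_l(n\lambda_l)\le(n+\tfrac12)\lambda_d/12\le n\lambda_d/8.$$

Hence $E_0\le9n\lambda_d/8$. Every configuration has $y\le y^*$. As long as $m_d\le n/3$, the loss at $e_d$ is therefore at least $2n\lambda_d/3>E_0/2$. These configurations form an initial segment of the sequence, of length at least $(\lfloor n/3\rfloor+1)n^{d-1}>n^d/3$. ∎

## 4 An Upper Bound for Cumulative Refinement

The counter uses one cycle $e_i\to o_i\to e_i$ for each digit. We now show that, when macros are kept, sharing states between cycles cannot produce a larger exponent.

**Theorem 2** *Let $0<\varepsilon<1$, and let $K$ be the number of rounds that cumulative refinement needs to reach $E_K\le\varepsilon E_0$, from any initial macros and with any tie-breaking.*

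*(a) If the peripheral graph has at most $\nu\ge1$ vertex-disjoint directed cycles, then*

$$K\le C_p\ln^\nu(2H/\varepsilon),$$

*where $C_p$ depends only on $p$.*

*(b) Suppose the regions can be colored black and white so that every transition between regions changes color. If the black regions have $q\ge1$ entrances in total, then*

$$K\le\bigl(Cq\ln(2H/\varepsilon)\bigr)^q,$$

*where $C$ is an absolute constant.*

Neither bound depends on the number of actions or of internal states, and the second does not depend on $p$.

The proof watches the process on a small set $X$ that it cannot avoid for long. Between any two rounds, some state of $X$ gains at least as much value as the others. We show that one state can keep this lead only along sequences of logarithmic length.

### 4.1 Excursions from a Cut

We may assume $E_0>0$, and we scale the rewards so that $E_0=1$. Let $J$ be a set of rounds, each satisfying $E_k>\varepsilon$.

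A *mixed profile* $\sigma$ chooses, separately for each $s\in S'$, row $s$ of $(R_{\pi_j},P_{\pi_j})$ for some $j\in J$. The inequalities $a_\sigma(k)\le r_k$ and $F_\sigma V^*\le V^*$ still hold, since they hold row by row. For $X\subseteq S'$, let $B_\sigma$ be $P_\sigma$ with the columns in $X$ set to zero.

**Definition 4** *Let $h\ge1$ be an integer. A nonempty set $X$ is an* $h$-cut *for $J$ if every mixed profile satisfies*

$$2hB_\sigma^h\le\sum_{m=0}^{h-1}B_\sigma^m.$$

Fix an $h$-cut $X$ with $q$ elements. Put $\gamma=1-1/(2h)$ and $W_\sigma=\sum_{m<h}(m+1)B_\sigma^m$. Since

$$W_\sigma B_\sigma=W_\sigma-\sum_{m<h}B_\sigma^m+hB_\sigma^h\le W_\sigma-\frac12\sum_{m<h}B_\sigma^m,$$

we have, writing $\mathbf1$ for the all-ones vector,

$$W_\sigma B_\sigma\le\gamma W_\sigma,\qquad I\le W_\sigma,\qquad W_\sigma\mathbf1\le h^2\mathbf1.\tag{6}$$

Regard the mass missing from each row of $P_\sigma$ as a transition to a terminal state $\bot$ of value zero. Let $Z=X\cup\{\bot\}$ and $N_\sigma=(I-B_\sigma)^{-1}$. Let $Q_\sigma$ be $N_\sigma$ times the matrix of one-step transitions into $Z$. Row $s$ of $Q_\sigma$ is the distribution of the first element of $Z$ reached after leaving $s$. In particular,

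$$Q_\sigma\mathbf1=\mathbf1,\qquad Q_\sigma(s,\bot)\ge1/H,\qquad B_\sigma^mQ_\sigma\le Q_\sigma.$$

The advantage accumulated during such an excursion is

$$g_\sigma(k)=N_\sigma a_\sigma(k).$$

For any vector $D$ on $S'$, extended by $D(\bot)=0$, we have

$$N_\sigma(I-P_\sigma)D=D-Q_\sigma\,(D|_Z).\tag{7}$$

Since $a_\sigma(k)\le(I-P_\sigma)(V^*-V_k)$, this gives $g_\sigma(k)\le\mathbf1$. For $k\in J$ we also have $g_{\pi_k}(k)\ge r_k\ge0$.

### 4.2 Sequences with a Single Leader

Write $D_{jk}=V_k-V_j$. For $x\in X$, an *$x$-chain* is an increasing sequence of rounds in $J$ such that $D_{jk}(x)=\max_{z\in X}D_{jk}(z)$ for any two members $j<k$.

**Lemma 3** *Every $x$-chain has $O(qh^3\ln(2H/\varepsilon))$ members, with an absolute implied constant.*

**Proof.** Renumber the members $0,1,2,\dots$. For $j\le k$ and $z\in Z$, let

$$\Delta_{jk}(z)=D_{jk}(x)-D_{jk}(z)\in[0,1]$$

be the amount by which $z$ falls behind $x$. Abbreviate $\Delta_k=\Delta_{k,k+1}$, so that $\Delta_{jk}=\Delta_j+\dots+\Delta_{k-1}$. By (7),

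$$g_\sigma(j)-g_\sigma(k)=Q_\sigma\Delta_{jk}+\bigl(D_{jk}-D_{jk}(x)\mathbf1\bigr).\tag{8}$$

The last term does not depend on $\sigma$ and vanishes at $x$. Hence $g_\sigma(k)(x)$ is nonincreasing in $k$, and so is

$$\rho_k=\max_\sigma g_\sigma(k)(x)\in[0,1],$$

where the maximum is over mixed profiles. Taking $\sigma=\pi_k$ in (8) also gives

$$D_{jk}(x)\le H\rho_j.\tag{9}$$

*Step 1: advantages decay unless other states fall behind.* Apply (8) to both $\sigma$ and $\pi_k$, and subtract:

$$g_\sigma(k+1)-g_{\pi_k}(k+1)=g_\sigma(k)-g_{\pi_k}(k)+(Q_{\pi_k}-Q_\sigma)\Delta_k.$$

By (2), $g_{\pi_k}(k+1)\le0$. This is the only place where we use that macros are kept. Moreover, $g_{\pi_k}(k)\ge r_k\ge a_\sigma(k)=(I-B_\sigma)g_\sigma(k)$. Therefore

$$g_\sigma(k+1)\le B_\sigma g_\sigma(k)+Q_{\pi_k}\Delta_k.\tag{10}$$

*Step 2: states that have already fallen behind carry little weight.* Let $j\le k$, and suppose $g_\sigma(k)(x)\ge0$. Let $\mu_m$ be row $x$ of $B_\sigma^m$.

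The entrywise maximum $\hat g=\max_{\sigma'}g_{\sigma'}(j)$ is the optimal value of a finite decision problem whose stationary policies are the mixed profiles. Thus $\hat g\ge a_\sigma(j)+B_\sigma\hat g$, or equivalently $\hat g-g_\sigma(j)\ge B_\sigma(\hat g-g_\sigma(j))$. Iterating $m$ times and using $\hat g\ge g_{\pi_k}(j)$, we obtain

$$\rho_j\ge g_\sigma(j)(x)+\mu_m\bigl(g_{\pi_k}(j)-g_\sigma(j)\bigr).$$

By (8), $g_\sigma(j)(x)\ge(Q_\sigma\Delta_{jk})(x)\ge\mu_mQ_\sigma\Delta_{jk}$. By (8) and $g_{\pi_k}(k)\ge0$,

$$g_{\pi_k}(j)-g_\sigma(j)\ge-g_\sigma(k)+(Q_{\pi_k}-Q_\sigma)\Delta_{jk}.$$

Combining these inequalities gives

$$\mu_mQ_{\pi_k}\Delta_{jk}\le\rho_j+\mu_mg_\sigma(k).\tag{11}$$

Let $w$ be row $x$ of $W_\sigma$. Put $\psi_k=wQ_{\pi_k}$ and $\Gamma_k=w\,g_\sigma(k)^+$, where $^+$ denotes the positive part. From (6), (10) and (11),

$$\Gamma_{k+1}\le\gamma\Gamma_k+\psi_k\Delta_k,\qquad\psi_k\Delta_{jk}\le h^2\rho_j+\Gamma_k.\tag{12}$$

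*Step 3: a potential function.* Let $\theta=\varepsilon/(2H^2)$. If any members have $\rho_k\ge\theta$, they form an initial segment $0,\dots,n$. On this segment define

$$\Phi_k(z)=\frac1{\rho_k}+\sum_{j<k}\frac{\Delta_j(z)}{\rho_j^2}\quad(k\le n),\qquad\alpha_k=\max_{z\in Z}\frac{\Delta_k(z)}{\rho_k^2\Phi_k(z)}\quad(k<n).$$

Each of the $q+1$ coordinates of $\Phi_k$ is nondecreasing in $k$ and lies in $[1,2/\theta^2]$. At step $k$, some coordinate grows by a factor of at least $1+\alpha_k$. Hence

$$\prod_{k<n}(1+\alpha_k)\le(2/\theta^2)^{q+1}.\tag{13}$$

Fix $k<n$ and $\sigma$ with $g_\sigma(k)(x)\ge0$. The numbers $\omega_j=(\rho_k/\rho_j)^2$, for $j<k$, are nondecreasing and at most 1. Put $\omega_{-1}=0$. Summation by parts and (12) give

$$\sum_{j<k}\omega_j\psi_k\Delta_j=\sum_{j<k}(\omega_j-\omega_{j-1})\psi_k\Delta_{jk}\le h^2\rho_k\sum_{j<k}\frac{\omega_j-\omega_{j-1}}{\sqrt{\omega_j}}+\Gamma_k.$$

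The last sum is at most 2, since its terms are at most $2(\sqrt{\omega_j}-\sqrt{\omega_{j-1}})$. As $\psi_k\mathbf1\le h^2$, it follows that $\rho_k^2\psi_k\Phi_k\le3h^2\rho_k+\Gamma_k$. By the definition of $\alpha_k$,

$$\Gamma_{k+1}\le\gamma\Gamma_k+\alpha_k(3h^2\rho_k+\Gamma_k).\tag{14}$$

Now define a sequence that does not depend on $\sigma$:

$$U_0=h^2,\qquad U_{k+1}=\gamma U_k+\alpha_k(3h^2\rho_k+U_k).$$

For any $l\le n$, choose $\sigma$ attaining $\rho_l$. Then $g_\sigma(k)(x)\ge\rho_l>0$ for all $k\le l$, so (14) holds for $k<l$. Since $\Gamma_0\le h^2$, induction gives $U_l\ge\Gamma_l$, and $\Gamma_l\ge\rho_l$ because $w(x)\ge1$.

Thus $U_k\ge\rho_k$ throughout the segment. Using $\gamma\ge1/2$ and Bernoulli's inequality,

$$U_{k+1}\le(\gamma+4h^2\alpha_k)U_k\le\gamma(1+\alpha_k)^{8h^2}U_k.$$

Together with (13), this yields

$$\theta\le U_n\le h^2\gamma^n(2/\theta^2)^{8h^2(q+1)}.$$

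Since $\ln(1/\gamma)\ge1/(2h)$, we conclude that $n=O(qh^3\ln(2H/\varepsilon))$.

*Step 4: the remaining members.* Let $t$ be the first member with $\rho_t<\theta$, if there is one, and let $k\ge t$. Iterate (10) from $t$ to $k$ with the fixed profile $\sigma=\pi_k$. By (6), the row sums of $B_\sigma^{k-t}$ are at most $h^2\gamma^{k-t}$. By (9),

$$\sum_{j=t}^{k-1}\|\Delta_j\|=D_{tk}(x)\le H\theta.$$

Using (1) and $0\le r_k\le g_{\pi_k}(k)$, we obtain

$$\frac\varepsilon H<\|r_k\|\le h^2\gamma^{k-t}+\frac\varepsilon{2H}.$$

Hence $k-t\le2h\ln(2h^2H/\varepsilon)$, which is also within the stated bound. ∎

### 4.3 Counting the Rounds

We combine the chains using Seidenberg's labeling proof [18] of the Erdős–Szekeres theorem [2].

**Lemma 4** *If $J$ has an $h$-cut with $q$ elements, then $|J|\le\bigl(C'qh^3\ln(2H/\varepsilon)\bigr)^q$ for an absolute constant $C'$.*

**Proof.** Label each $k\in J$ with a vector whose coordinate $x\in X$ is the length of the longest $x$-chain ending at $k$. Given $j<k$, choose $x$ maximizing $D_{jk}$ on $X$. Since $D_{ik}=D_{ij}+D_{jk}$, every $x$-chain ending at $j$ can be extended by $k$. The labels are therefore distinct, and Lemma 3 bounds each of their $q$ coordinates. ∎

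**Proof of Theorem 2.** For (b), let $J=\{0,\dots,K-1\}$ and let $X$ be the set of black entrances. A nonzero entry of $B_\sigma$ leads from $X$ to its complement. Thus $B_\sigma^2=0$, so $X$ is a 2-cut and Lemma 4 applies.

For (a), we use different cuts for different rounds. A row of $P_{\pi_k}$ has $p$ possible outcomes, namely the other peripheral states and $\bot$. For each $s$, choose an outcome $\phi_k(s)$ of probability at least $1/p$. Grouping the rounds $k<K$ by the map $\phi_k$ gives at most $p^p$ classes.

Let $J$ be a class, with map $\phi$. The cycles of $\phi$ are vertex-disjoint cycles of the peripheral graph. Let $X$ contain one state from each of them, or one arbitrary state if there are none. Then $1\le|X|\le\nu$.

From any state, following $\phi$ reaches $Z$ after between 1 and $p$ steps. Under any mixed profile, this path has probability at least $p^{-p}$. So the row sums of $B_\sigma^p$ are at most $1-p^{-p}$, and those of $N=N_\sigma$ are at most $p^{p+1}$.

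In the chain with transition matrix $B_\sigma$, the probability of visiting $y$ from $s$ is $N(s,y)/N(y,y)$. Counting only the visits to $t$ from that moment on gives $N(s,y)N(y,t)\le N(y,y)N(s,t)$. Summing over $y$, we find $N^2\le\kappa N$ with $\kappa=p^{p+2}$. Consequently, for any $h$,

$$\frac{h^2}2\sum_{m\ge h}B_\sigma^m\le\sum_{m\ge0}\binom{m+2}2B_\sigma^m=N^3\le\kappa^2N.$$

Take $h=8\kappa^2$. Then $\sum_{m\ge h}B_\sigma^m\le N/(4h)$, so

$$2hB_\sigma^h\le N/2\le\sum_{m<h}B_\sigma^m.$$

Thus $X$ is an $h$-cut, with $h$ depending only on $p$. Applying Lemma 4 to each class proves (a). ∎

The two theorems together determine the exponent.

**Corollary 1** *Fix $p\ge2$ and let $d=\lfloor p/2\rfloor$. Let $K_p(H)$ be the worst-case number of rounds that cumulative refinement needs to halve the loss, over MDPs with horizon $H$, decompositions with at most $p$ peripheral states, and initial macros. As $H\to\infty$,*

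$$K_p(H)=\Omega\!\left(\Bigl(\frac{\log H}{\log\log H}\Bigr)^d\right)\qquad\text{and}\qquad K_p(H)=O\bigl((\log H)^d\bigr).$$

**Proof.** The peripheral graph has no loops, so Theorem 2(a) applies with $\nu=d$. For the lower bound, let $L=\log_2H$ and $n=\lfloor L/(4d\log_2L)\rfloor$. For large $H$ we have $n\ge2$ and $42dn\le L^2$. Hence $(42dn)^{2dn}\le H$, and Theorem 1 applies. ∎

The same examples have $\nu=q=d$, so neither exponent in Theorem 2 can be lowered.

## 5 The Cost of Replacing Macros

Suppose there are two regions, one of which has only two entrances. By Theorem 2(b), cumulative refinement halves the loss in $O(\log^2H)$ rounds, however large the other region may be. For replacing refinement, the contraction bound of Section 2.2 is tight up to a constant factor on this class.

**Theorem 3** *For every $H\ge8$ there is a deterministic MDP with horizon $H$, $\lfloor H/8\rfloor+5$ states and two regions, one of which has two states, on which replacing refinement from suitable initial macros needs at least $\lfloor H/8\rfloor$ rounds to halve the loss.*

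In the example, two states repeatedly overtake each other. It would be optimal for both to use their overtaking actions, but in each round the leader gives up its own for a small gain.

**Proof.** Let $K=\lfloor H/8\rfloor-1$, $\kappa=1-\beta^2$ and $\theta_k=1-2\kappa k$. Since $\kappa\le2/H$, we have $\kappa(2K+2)\le1/2$, and $\theta_k>1/2$ for $k\le K$.

One region consists of $x_0$ and $x_1$. The other contains relays $o_0,o_1$ and timers $t_{-1},\dots,t_K$. Subscripts of $x$ and $o$ are read modulo 2. The actions have the following backups.

| State | Action | Backup |
|---|---|---|
| $x_i$ | overtake | $1+\beta V(o_{i+1})$ |
| $x_i$ | hold $l$, for $l\equiv i \pmod 2$ | $\kappa(2l+2)+\beta V(t_l)$ |
| $o_i$ | unique | $\beta V(x_i)$ |
| $t_l$ | return | $\beta V(x_l)$ |
| $t_l$ | wait | $\beta V(x_{l+1})-\beta\theta_{l-2}$ |

For $0\le k\le K$, let $\sigma_k$ be the profile in which $x_k$ overtakes, $x_{k+1}$ uses hold $k-1$, and $t_l$ waits exactly when $l>k$ and $l\equiv k\pmod2$. Its value satisfies

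$$V(x_{k+1})=2k,\qquad V(x_k)=2k+\theta_k.$$

We claim that, for $k<K$, seeding with the value of $\sigma_k$ produces $\sigma_{k+1}$.

At $x_k$, overtaking has advantage zero. Hold $l$ with $l\le k$ has advantage $\kappa(2l+2-2k-\theta_k)$, which is largest and positive at $l=k$. Hold $l$ with $l>k$ has advantage

$$\kappa(2l+2-2k)-\beta^2\theta_{l-2}-\theta_k<0.$$

So $x_k$ chooses hold $k$.

At $x_{k+1}$, overtaking has advantage $(1+\beta^2)\theta_k>1/2$. Every hold action has advantage at most $\kappa(2K+2)\le1/2$. So $x_{k+1}$ overtakes.

At a timer with $l\equiv k$, the backup for waiting minus that for returning is $-\beta(\theta_k+\theta_{l-2})<0$. At a timer with $l\equiv k+1$, this difference is $\beta(\theta_k-\theta_{l-2})$, which is positive for $l\ge k+3$ and negative for $l\le k+1$. This proves the claim.

The profile in which both states overtake and all timers return has value $1/\kappa$ at $x_0,x_1$ and $\beta/\kappa$ elsewhere. Every other action has negative advantage at these values, so this profile is optimal.

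Start from $\sigma_0$. All its values are at least $-1$, so $E_0\le1/\kappa+1$. For every $k\le K$,

$$E_k\ge\frac1\kappa-2k\ge\frac1{2\kappa}+2>\frac{E_0}2.\qquad∎$$

## 6 Conclusions

We have analyzed the macro refinement method suggested in [8]. With a fixed number $p\ge2$ of peripheral states and all macros kept, the worst-case number of rounds needed to halve the loss is $(\log H)^{\lfloor p/2\rfloor+o(1)}$. No rule for choosing which old macros to keep has a smaller exponent. Replacing all macros can be exponentially worse, even when one of two regions has only two entrances.

Several questions remain. Our bounds for fixed $p$ differ by a factor of $(\log\log H)^{\lfloor p/2\rfloor}$, and we have not tried to optimize $C_p$ or the dependence on $\varepsilon$. The example in Section 5 has a periphery that grows with $H$. For fixed $p$, we have shown only that the exponent of replacing refinement is at least $\lfloor p/2\rfloor$.

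The lower bounds concern seeds taken directly from the abstract MDP. A local solver also provides a separation oracle for the linear program that defines $V^*$, so the ellipsoid method [6] avoids exponential dependence on $p$ by choosing other seeds. It would be useful to know whether a simple modification of the abstract values can do the same.
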